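# On the Depth at which Graph Neural Networks Become Universal on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what message-passing Graph Neural Networks (GNNs) with unique node identifiers can compute on sparse latent position random graphs, as a function of their depth. Consider $n$ nodes, degrees of order $d$ with $d\to\infty$ and $d=n^{o(1)}$, and depth $\beta\log n/\log d$. Our results hold for every continuous kernel and every latent distribution, with no restriction on the width or the layers.

For node-level tasks there are two sharp transitions. Below $\beta=1/2$, no network does better than the continuous GNNs without identifiers. Above $1/2$, networks are universal among the functions that respect the symmetries of the model. These symmetries cannot be broken below $\beta=1$, and can be above it in connected models. For graph-level tasks with a stable readout there are infinitely many transitions, at $\beta=1/4,\,1/3,\,3/8,\dots$: the densities of motifs with $c$ independent cycles become available at $\beta=\frac12-\frac1{2c}$. The lower bounds come from an analytic continuation in $1/n$, and from a variance inequality that remains effective when neighborhoods are far from being trees.

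## 1 Introduction

The approximation power of Graph Neural Networks (GNNs) is usually measured against the Weisfeiler-Lehman (WL) test. Standard GNNs are at most as powerful as this test [23]. With unique node identifiers they become universal, provided that they are wide enough and that their depth exceeds the diameter of the graph [16, 22].

On large graphs, one would rather know what a GNN can learn about the model that generated the graph. On latent position random graphs, GNNs converge to continuous architectures called c-GNNs [12, 20]. These inherit the limits of the WL test: when the degree function is constant, so is their output. Keriven, Bietti and Vaiter [13] showed that Structural GNNs (SGNNs), which use identifiers, are strictly more powerful in the limit, and universal on several families of models. Their convergence guarantee requires degrees larger than $\sqrt n$. They left open a generic criterion for universality, as well as the case of sparser graphs.

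On a sparse graph, identifiers help a node only when it can see that two paths end at the same place. The relevant resource is therefore depth. We ask which functions can be computed at a given depth by *some* message-passing network, whatever its architecture.

**Contribution and outline.** Let $d$ be the order of the degrees and $D=\log n/\log d$, which is the typical distance in an Erdős–Rényi graph. We answer the question for all depths $L\sim\beta D$, except at the transition points. In the table, the *cycle rank* of a motif is its number of independent cycles.

| Depth ratio $\beta$ | Graph-level tasks | Node-level tasks |
|---|---|---|
| $(0,\frac14)$ | motifs of cycle rank $\le1$ | c-GNN functions |
| $(\frac14,\frac13)$ | motifs of cycle rank $\le 2$ | c-GNN functions |
| $(\frac{c-1}{2c},\frac{c}{2c+2})$ | motifs of cycle rank $\le c$ | c-GNN functions |
| $(\frac12,1)$ | universal | all symmetry-invariant functions |
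| $(1,\infty)$ | universal | all functions, up to one global symmetry (connected models) |

After preliminaries in Sec. 2, we give two results on deep GNNs in Sec. 3. First, pooled outputs concentrate for every $\beta<1$. Second, for $\beta<1/2$, if two models first differ on a motif of cycle rank $c$, then the laws of what a node sees are at total variation distance $n^{-c(1-2\beta)+o(1)}$. Sec. 4 and 5 establish the two columns of the table. Proofs are in the appendices.

**Related work.** The power of c-GNNs is described by tree densities [5, 9], and that of higher-order WL tests on graphons by treewidth [4]. The closest continuation of [13] is [14]. It characterizes the functions computed from positional encodings, and carries the examples of [13] down to logarithmic degrees for block models and positive semi-definite kernels. Its encodings use the spectrum of the whole graph, so the question of depth does not arise there. Lower bounds on depth have been proved on specially constructed graphs [15, 16]. See also [2] on the value of depth in relation to the Kesten–Stigum threshold.

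At bounded degree, tree densities determine the local limit of the graph [10]. This is a qualitative form of the case $c=0$ of our Theorem 2(a). Algorithms of radius $o(\log n)$ cannot cluster a symmetric block model [11]. The usual Efron–Stein bound for averages of local functions, as in [6], is of order $d^{2L}/n$ and stops at $\beta=1/2$.

Our constructions count long self-avoiding paths, as in [18, 19]. Comparing neighborhoods of radius about $D/2$, and combining several radii to isolate eigenvalues, are ideas from [1, 7]. We also use the description of automorphism orbits by motif densities from [17]. To our knowledge, the hierarchy by cycle rank, the concentration up to $\beta=1$, and the resulting classification are new.

## 2 Preliminaries

We write $(n)_h=n(n-1)\cdots(n-h+1)$, and $\mathrm{TV}$ for the total variation distance. The letter $C$ denotes constants that may change from line to line.

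### 2.1 Random graph model

Let $\mathcal X$ be a compact metric space. A *model* is a pair $M=(W,P)$, where $W:\mathcal X^2\to[0,1]$ is symmetric and continuous and $P$ is a probability distribution on $\mathcal X$. As in [13], models are compared by $\|W-W'\|_\infty+\mathrm{TV}(P,P')$. We write $Tf=\int W(\cdot,y)f(y)\,dP(y)$.

The graph $G$ has nodes $1,\dots,n$, with unobserved i.i.d. latent variables $x_v\sim P$. Given these, each pair $uv$ is an edge independently with probability $\alpha W(x_u,x_v)$. The sparsity level $\alpha=\alpha_n\le 1$ is known. We set
$$a_{uv}=\alpha^{-1}\mathbf 1\{uv\in G\},\qquad d=n\alpha,\qquad D=\frac{\log n}{\log d}.$$
Unless a statement gives other assumptions, the degree $d$ and the depth $L$ satisfy
$$d\to\infty,\qquad d=n^{o(1)},\qquad L/D\to\beta\in(0,\infty).\tag{1}$$
This includes the relatively sparse case $d\sim\log n$. Under (1), we have $L\to\infty$, $d^L=n^{\beta+o(1)}$ and $e^{O(L)}=n^{o(1)}$.

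### 2.2 Graph Neural Networks with node identifiers

For $L\ge1$, the *view* $B_L(v)$ consists of the root $v$ and all edges having an endpoint at distance less than $L$ from $v$, with the names of their endpoints. A **GNN of depth $L$** is any family of outputs $Z_v=Z_v(B_L(v))$. It may depend on $n$ and $\alpha$.

This class contains all networks with $L$ rounds of message passing, including the GNNs and SGNNs of [13] whose filters have total order at most $L$. Conversely, a network with identifiers and sufficiently wide layers can collect $B_L(v)$ at $v$ in $L$ rounds, and then evaluate any function of it [16, 22].

We denote by $\mu_M$ the law of $B_L(v)$, and by $\mu_{M,x}$ its law given $x_v=x$.

### 2.3 Motif densities

A *motif* is a connected simple graph $F=(V,E)$. Its *cycle rank* is $c(F)=|E|-|V|+1$, and its density is
$$t(F,M)=\int\prod_{ij\in E}W(z_i,z_j)\prod_{i\in V}dP(z_i).$$
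If $F$ is rooted, $t_x(F,M)$ is the same integral with the root variable fixed at $x$. We write $M\equiv_cM'$ if the two models give the same density to all motifs of cycle rank at most $c$. We define $(M,x)\equiv_c(M',x')$ in the same way with rooted motifs.

## 3 Convergence of deep GNNs on large random graphs

A network whose depth and weights vary with $n$ need not have a continuous limit. Its pooled outputs are nevertheless asymptotically deterministic.

**Theorem 1.** *Let $d\ge2$, $L\ge1$ and $n\ge3$. For any measurable functions $\psi_v$ with values in $[-1,1]$,*
$$\operatorname{Var}\Big(\frac1n\sum_v\psi_v\big(x_v,B_L(v)\big)\Big)\le C\,\frac{d^{L+1}\log^7n}{n},$$
*where $C$ is an absolute constant.*

Under (1), the bound vanishes for every $\beta<1$. When $\beta>1/2$, two views can share polynomially many nodes, so concentration cannot be deduced from their being disjoint. The proof (App. A.1) uses the fact that each edge is read by a small fraction of the nodes, in the spirit of revealment bounds [21]. Its main step is a discrete analogue of the Skorokhod isometry for anticipating integrals.

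The next theorem describes how the expected outputs depend on the model.

**Theorem 2.**

**(a)** *Let $d\ge2$, $L\ge1$, $n\ge3$ and $c\ge0$. If $M\equiv_cM'$, then*
$$\mathrm{TV}(\mu_M,\mu_{M'})\le C_c\Big(\frac{d^{2L+2}\log^4n}{n}\Big)^{c+1}.$$
*The same bound holds for $\mathrm{TV}(\mu_{M,x},\mu_{M',x'})$ if $(M,x)\equiv_c(M',x')$.*

**(b)** *Assume (1) with $\beta<1/2$. If $c$ is the smallest cycle rank of a motif whose densities in $M$ and $M'$ differ, then*
$$\mathrm{TV}(\mu_M,\mu_{M'})=n^{-c(1-2\beta)+o(1)}.$$

Part (a) does not follow just from the rarity of views with many cycles. Because of the non-edges, the probability of seeing even a given tree involves motifs of high cycle rank. In App. A.2 we treat $1/n$ as a complex variable, bound the resulting function by comparison with a smaller random graph, and apply the Schwarz lemma. Related uses of analyticity, and of expansions in $1/n$, appear in [3, 8]. Part (b) is proved in App. B.2.

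## 4 Approximation power: permutation-invariant case

### 4.1 Generic result

A graph-level GNN pools its node features and applies a readout:
$$\bar\Psi=g(\bar Z),\qquad \bar Z=\frac1n\sum_vZ_v,\qquad Z_v\in[0,1]^p.$$
Both $p$ and $g$ may depend on $n$. Some restriction is necessary here: if $Z_v$ is a one-hot encoding of the view, then $\bar Z$ determines the whole graph, and depth is irrelevant.

We call a sequence of networks **stable** if $g$ is $\Lambda$-Lipschitz for the supremum norm, with
$$\Lambda\le n\qquad\text{and}\qquad\Lambda\,\mathbb E\|\bar Z-\mathbb E\bar Z\|_\infty\to0$$
in each model considered. In words, the feature of a single node has a bounded effect on the output, and the readout does not resolve sampling noise. By Theorem 1, all networks with bounded $p$ and $\Lambda$ are stable when $\beta<1$.

For $c\ge1$ let $\beta_c=\frac12-\frac1{2c}$, and let $c(\beta)=\sup\{c:\beta_c<\beta\}$. This number is infinite when $\beta\ge1/2$.

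**Theorem 3.** *Assume that $\beta\ne\beta_c$ for all $c$. Let $\mathcal M$ be a compact set of models and $\Theta:\mathcal M\to\mathbb R$ be continuous. The following are equivalent.*

1. *There are stable GNNs of depth $L$ such that $\sup_{M\in\mathcal M}\mathbb E_M|\bar\Psi-\Theta(M)|\to0$.*
2. *$\Theta(M)=\Theta(M')$ for all $M,M'\in\mathcal M$ such that $M\equiv_{c(\beta)}M'$.*

Models with $M\equiv_\infty M'$ generate the same random graph. Thus GNNs with $\beta\ge1/2$ are universal on every compact set of models.

### 4.2 Deeper GNNs are strictly more powerful

**Proposition 4.** *Let $\mathcal X=[-1,1]$ and $W(x,y)=(1+xy)/2$. For every $c\ge1$, there are models $M=(W,P)$ and $M'=(W,P')$ with $M\equiv_{c-1}M'$ and $M\not\equiv_cM'$. Stable GNNs distinguish them if $\beta>\beta_c$, and cannot if $\beta<\beta_c$.*

The separating motif consists of $c$ triangles sharing a vertex, and has treewidth two. For $c=4$ it requires $\beta\ge3/8$. In contrast, the density of $K_4$, of treewidth three, is available as soon as $\beta>1/3$. On sparse graphs, depth therefore orders tasks differently from the WL hierarchy.

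## 5 Approximation power: permutation-equivariant case

### 5.1 Generic result

Following [13], we now fix a model and ask which functions of the latent variables can be computed. After discarding or merging redundant points, we assume that $P$ has full support and that the functions $W(x,\cdot)$ are distinct. Then
$$\varrho(x,x')=\|W(x,\cdot)-W(x',\cdot)\|_{L^1(P)}$$
is a metric that induces the topology of $\mathcal X$. The homeomorphisms preserving $W$ and $P$ form a closed group $\Gamma$ of isometries of $\varrho$, which is therefore compact. The model is *connected* if there is no set $A$ with $0<P(A)<1$ such that $W=0$ almost everywhere on $A\times A^c$.

Let $\mathcal F_\Gamma\subset L^2(P)$ be the space of $\Gamma$-invariant functions. Let $\mathcal F_{\rm tree}\subset\mathcal F_\Gamma$ be the closed span of the rooted tree densities. Tree densities are exactly the functions built from $1$ by taking products and applying $T$, so $\mathcal F_{\rm tree}$ is the closure of the c-GNNs with constant input (see also [5, 14]).

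For continuous $f:\mathcal X\to\mathbb R$, define
$$R_n(f)=\inf_Z\mathbb E\,\frac1n\sum_v\big(Z_v-f(x_v)\big)^2,\qquad R_n^\Gamma(f)=\inf_Z\mathbb E\min_{\varphi\in\Gamma}\frac1n\sum_v\big(Z_v-f(\varphi x_v)\big)^2,$$
where the infima run over GNNs of depth $L$. The second risk is the one used in clustering, where labels only matter up to a global symmetry.

**Theorem 5.** *For every model and every continuous $f$:*

1. *If $\beta<1/2$, then $R_n(f)\to\operatorname{dist}(f,\mathcal F_{\rm tree})^2$.*
2. *If $\beta>1/2$, then $R_n(f)\to\operatorname{dist}(f,\mathcal F_\Gamma)^2$. No estimator based on the entire graph has a smaller risk than this limit.*
3. *If $\beta<1$, then $R_n(f)-R_n^\Gamma(f)\to0$.*
4. *If $\beta>1$ and the model is connected, then $R_n^\Gamma(f)\to0$.*

Hence, for $\beta>1/2$, GNNs are universal for the risk $R_n$ if and only if the model has no nontrivial symmetry.

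The networks that attain the limits in items 1 and 2 are permutation-equivariant: they only test identifiers for equality. Item 4 singles out a few nodes as anchors. Moreover, only the last layer needs to depend on the model, by the following result, which also covers dense graphs.

**Proposition 6.** *Assume only that $d\to\infty$, $L\to\infty$ and $L\ge(\frac12+\varepsilon)D$ for some $\varepsilon>0$. For each rooted motif $F$, there is one sequence of equivariant GNNs of depth $L$ such that $\mathbb E_M|Z_v-t_{x_v}(F,M)|\to0$ for every model $M$.*

### 5.2 Examples

**Stochastic Block Models.** Consider the model of [13] with $P=(\frac13,\frac23)$, $W_{11}=\frac12$, $W_{12}=\frac14$ and $W_{22}=\frac38$. Its degree function is constant and $\Gamma$ is trivial. Below $\beta=1/2$, no GNN asymptotically improves on a constant prediction. Above it, some GNN labels all but $o(n)$ nodes correctly.

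**Radial kernels.** Let $\mathcal X$ be a compact subset of a Euclidean space, and $W(x,y)=w(\|x-y\|)$ with $w$ continuous and injective. Then $\Gamma$ consists of the isometries of $\mathcal X$ that preserve $P$. For the uniform distribution on a sphere, $\mathcal F_\Gamma$ contains only the constants. A coordinate of the latent positions can then be recovered up to an isometry if $\beta>1$, and cannot be estimated better than by a constant if $\beta<1$.

## 6 Conclusion and outlooks

On sparse latent position graphs, the best approximation power of message passing is governed by the ratio $L/D$. Universality is reached at $1/2$ and symmetry breaking at $1$. Below $1/2$, pooling gives access to one more independent cycle at each of the values $\frac12-\frac1{2c}$.

We did not treat the critical values of $\beta$. Our networks are wide, and the best trade-off between width and depth for $1/2<\beta<1$ remains to be determined. It would also be interesting to know whether the condition $\Lambda\le n$ can be removed from Theorem 3, and whether training finds networks of optimal depth.

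## A Convergence

Two auxiliary results, on the growth of balls (Lemma 12) and on polynomial filters (Lemma 13), are proved in App. D.

### A.1 Concentration: proof of Theorem 1

We may assume that $n$ is large, $\alpha\le1/2$ and $L\le\log_2n$, since the bound is otherwise trivial.

**A product space.** We use independent variables $\xi_t$, where $t$ is either a node or a pair of nodes. For a node, $\xi_u=x_u$. For a pair, $\xi_{uw}=\emptyset$ with probability $1-\alpha$, and otherwise $\xi_{uw}$ is uniform on $[0,1]$. The pairs with $\xi_{uw}\ne\emptyset$ form an Erdős–Rényi graph $G_0$. The graph $G$ keeps those with $\xi_{uw}\le W(x_u,x_w)$. Distances in this proof are taken in $G_0$.

Let $I_v$ consist of the nodes at distance at most $L$ from $v$, and of the pairs with an endpoint at distance less than $L$. Write $f_v=\psi_v(x_v,B_L(v))$. Changing a variable outside $I_v$ changes neither $I_v$ nor $f_v$. Consequently,
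$$\mathbf 1\{t\in I_v\}\quad\text{and}\quad f_v\mathbf 1\{t\notin I_v\}\quad\text{do not depend on }\xi_t.\tag{2}$$

Order the indices arbitrarily. Let $Y=\frac1n\sum_vf_v$, and let $\Delta_t=\mathbb E[Y|\xi_{\le t}]-\mathbb E[Y|\xi_{<t}]$. This increment is orthogonal to every random variable that does not depend on $\xi_t$. By (2),
$$\operatorname{Cov}(f_v,Y)=\mathbb E[f_vJ_v],\qquad J_v=\sum_t\Delta_t\mathbf 1\{t\in I_v\}.$$
Averaging over $v$ and applying Cauchy–Schwarz gives
$$(\operatorname{Var}Y)^2\le\frac1n\sum_v\mathbb EJ_v^2.\tag{3}$$

**Cross terms.** Let $s<t$. If $t$ is a node, then $I_v$ does not depend on $\xi_t$, and the term $(s,t)$ of $\mathbb EJ_v^2$ vanishes.

If $t$ is a pair, let $I_v^t\subset I_v$ be the set obtained after replacing $\xi_t$ by $\emptyset$. The variable $\Delta_s\mathbf 1\{s\in I_v^t\}\mathbf 1\{t\in I_v\}$ does not depend on $\xi_t$. So only the event $s\in I_v\setminus I_v^t$ contributes. On this event, $t$ lies on a shortest path of length at most $L$ from $v$ to an endpoint of $s$. Here a node is regarded as its own endpoint.

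Let $b_u=\sum_{t\ni u}|\Delta_t|$, where the sum runs over the indices with endpoint $u$. Including the diagonal terms, we obtain
$$\mathbb EJ_v^2\le2\,\mathbb E\sum_{u,w}b_ub_w\,\mathbf 1\{\operatorname{dist}(v,u)+\operatorname{dist}(u,w)\le L\}.\tag{4}$$

Let $\mathcal E$ be the event of Lemma 12. On $\mathcal E$, the average over $v$ of the indicator in (4) is at most
$$n^{-1}d^{L-\operatorname{dist}(u,w)}\log^2n\cdot\mathbf 1\{\operatorname{dist}(u,w)\le L\}.$$
This symmetric nonnegative matrix has row sums, and hence operator norm, at most $(L+1)d^L\log^4n/n$. Since $|\Delta_t|\le2$, the complement of $\mathcal E$ contributes $O(n^{-10})$. Therefore
$$(\operatorname{Var}Y)^2\le\frac{Cd^L\log^5n}{n}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_ub_u^2\Big]+O(n^{-10}).\tag{5}$$

**Bounding $b_u$.** Let $V_t=\mathbb E[\Delta_t^2|\xi_{<t}]$. For a pair $t$, let $\Delta_t^\emptyset$ be the value of $\Delta_t$ when $\xi_t=\emptyset$. Since $\Delta_t$ is conditionally centered, Cauchy–Schwarz gives $(1-\alpha)|\Delta_t^\emptyset|\le\sqrt{\alpha V_t}$.

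On $\mathcal E$, at most $d\log^2n$ terms of $b_u$ come from the node $u$ or from edges of $G_0$. At most $n$ terms come from non-edges. Thus
$$b_u^2\le2d\log^2n\sum_{t\ni u}\Delta_t^2+8d\sum_{t\ni u}V_t.$$
Each index has at most two endpoints, and $\sum_t\mathbb E\Delta_t^2=\sum_t\mathbb EV_t=\operatorname{Var}Y$. So (5) becomes
$$(\operatorname{Var}Y)^2\le\frac{Cd^{L+1}\log^7n}{n}\operatorname{Var}Y+O(n^{-10}),$$
which proves the theorem. ∎

### A.2 Expansion in $1/n$: proof of Theorem 2(a)

We treat both versions together: in the expectations below, the latent variable of the root is either fixed or drawn from $P$. Given the isomorphism class of the view, the names of its non-root nodes are uniformly distributed in both models. It is therefore enough to compare isomorphism classes.

Let $N=d^L\log^2n$. By Lemma 12, views with more than $N$ nodes have probability $O_c(n^{-c-1})$ and can be ignored. Let $n_0=\lceil C_0d^2N^2\rceil$, where $C_0$ is a large absolute constant. We may assume $n\ge n_0$, since the bound is otherwise trivial.

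**An exact formula.** Let $H$ be a possible view with $h\le N$ nodes and edge set $E$. Let $S$ be its set of nodes at distance less than $L$ from the root, and $\bar E$ its set of non-adjacent pairs that meet $S$. Write $W_{uw}=W(x_u,x_w)$. For complex $s$, set
$$J(s)=\int\prod_{u\in S}\big(1-sdW(x_u,z)\big)\,dP(z)$$
and
$$p_M(H;s)=\frac{d^{|E|}s^{c(H)}}{|\mathrm{Aut}\,H|}\prod_{i=1}^{h-1}(1-is)\;\mathbb E\Big[\prod_{E}W_{uw}\prod_{\bar E}(1-sdW_{uw})\;e^{(1/s-h)\log J(s)}\Big],$$
where automorphisms fix the root. For any integer $n'\ge n_0$, the number $p_M(H;1/n')$ is the probability that the view is isomorphic to $H$ in a graph with $n'$ nodes and sparsity $d/n'$. Indeed, there are $(n'-1)_{h-1}/|\mathrm{Aut}\,H|$ labelled copies of $H$, and the last factor says that no other node is adjacent to $S$.

**A bound on a disc.** For $|s|\le1/n_0$, we have $|J(s)-1|<1/2$ and
$$\log J(s)=-sd\sum_{u\in S}(T1)(x_u)+O(|s|^2d^2N^2).$$
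So $p_M(H;\cdot)$ is analytic on this disc, including at $0$, and
$$(1/s-h)\log J(s)=-d\sum_{u\in S}(T1)(x_u)+O(1).$$
The products $\prod_i(1-is)$ and $\prod_{\bar E}(1-sdW_{uw})$ have moduli between two positive absolute constants. Comparing with $s=1/n_0$, where all factors are nonnegative, gives $|p_M(H;s)|\le Cp_M(H;1/n_0)$. The numbers $p_M(H;1/n_0)$ are probabilities of disjoint events, so
$$\sum_H|p_M(H;s)|\le C\qquad\text{for }|s|\le1/n_0.\tag{6}$$

**Taylor coefficients.** For nonempty $A\subset S$, let $w_A=\int\prod_{u\in A}W(x_u,z)\,dP(z)$. Then $J(s)=1+\sum_A(-sd)^{|A|}w_A$. Give weight $|A|-1$ to $w_A$, and weight $1$ to $W_{uw}$ for $uw\in\bar E$.

In $(1/s-h)\log J(s)$, a monomial $w_{A_1}\cdots w_{A_j}$ comes with a power of $s$ at least $\sum_i|A_i|-1$, which is at least its total weight. The term of order zero is $-d\sum_{u\in S}w_{\{u\}}$. Hence the coefficient of $s^k$ in $p_M(H;s)$ is a finite linear combination of terms
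$$\mathbb E\Big[\prod_EW_{uw}\cdot e^{-d\sum_{u\in S}w_{\{u\}}}\cdot\Pi\Big].$$
Here $\Pi$ is a monomial of weight at most $k-c(H)$, in which each pair of $\bar E$ appears at most once. The coefficients of the combination do not depend on the model.

Expand the exponential in its uniformly convergent series. Each resulting expectation is the density of a motif, obtained from $H$ by adding an edge for each factor $W_{uw}$ of $\Pi$, and a new node joined to $A$ for each factor $w_A$. Each addition increases the cycle rank by the weight of the factor. So the motif has cycle rank at most $k$.

By assumption, $p_M(H;s)-p_{M'}(H;s)$ therefore has a zero of order at least $c+1$ at $s=0$. For any set $\mathcal H$ of views with at most $N$ nodes, (6) and the Schwarz lemma give
$$\Big|\sum_{H\in\mathcal H}\big(p_M(H;1/n)-p_{M'}(H;1/n)\big)\Big|\le C\,(n_0/n)^{c+1}.\qquad∎$$

## B Approximation power: invariant case

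### B.1 Subdivided motifs

Let $F$ be a motif of cycle rank $c$. Fix a root and a spanning tree, and let $e_1,\dots,e_c$ be the remaining edges. For $\ell\ge2$ and $\mathbf j\in\{0,\dots,m\}^c$, let $F_{\mathbf j}$ be obtained by replacing each $e_i$ with a path of length $\ell+j_i$. For fixed $F$ and $m$, a copy of $F_{\mathbf j}$ is contained in the view of its root at depth $\ell/2+O(1)$.

The first lemma says that the densities of the $F_{\mathbf j}$ determine that of $F$.

**Lemma 7.** *For every $F$ and $\eta>0$, there are $m,C,\ell_0$ such that, for all $\ell\ge\ell_0$ and all models $M,M'$,*
$$|t(F,M)-t(F,M')|\le\eta+C^\ell\max_{\mathbf j}|t(F_{\mathbf j},M)-t(F_{\mathbf j},M')|.$$

*Proof.* The case $c=0$ is trivial. We use the notation of Lemma 13. Choose $\theta_1,\dots,\theta_c\in(0,1/2)$ successively so that $2\theta_i/(\theta_1\cdots\theta_{i-1})\le\eta/(4c)$.

In the integral $t(F,M)$, replace the kernel on $e_i$ by $W_{\theta_i}$, for $i=1,\dots,c$ in turn. At step $i$, fix all variables except the two endpoints of $e_i$. Since $F$ is simple, the other factors form a product of a function of each endpoint, bounded by $1/(\theta_1\cdots\theta_{i-1})$. By the operator norm bound in (9), this step changes the integral by at most $\eta/(4c)$.

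Let $q^{(i)}$ be a common $(\theta_i,\ell)$-filter of $M$ and $M'$, and let $m$ bound the degrees allowed for these filters. Replace $W_{\theta_i}$ by the kernel of $T^\ell q^{(i)}(T)$. By Lemma 13, for large $\ell$ this changes the integral by at most $\eta/4$ in total. We obtain
$$\Big|t(F,M)-\sum_{\mathbf j}q^{(1)}_{j_1}\cdots q^{(c)}_{j_c}\,t(F_{\mathbf j},M)\Big|\le\eta/2.$$
The same holds for $M'$ with the same coefficients, whose absolute values sum to at most $C^\ell$. ∎

The second lemma says how accurately these densities can be measured. If $F_{\mathbf j}$ has $h$ nodes, let
$$N_v=\frac1{(n)_h}\sum_\iota\prod_{uw\in E(F_{\mathbf j})}a_{\iota(u)\iota(w)},$$
where $\iota$ runs over the injections that send the root to $v$. Then $\mathbb E\sum_vN_v=t(F_{\mathbf j},M)$.

**Lemma 8.** *Fix $F$ and $m$. Let $d\ge1$, $\ell=O(\log n)$ and $K=\max(1,n/d^\ell)$. Uniformly over models,*
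$$\operatorname{Var}\Big(\sum_vN_v\Big)+\sum_v\mathbb EN_v^2\le n^{-1+o(1)}K^c.$$

*Proof.* Expand both second moments over pairs of injections. Pairs with disjoint images do not occur in $\sum_v\mathbb EN_v^2$, and they contribute at most the squared mean to $\mathbb E(\sum_vN_v)^2$.

Group the other pairs by their pattern of identified nodes. Let $I$ be the graph of common nodes and common edges, with $h_I$ nodes, $e_I$ edges and $r\ge1$ components. Set $c_I=e_I-h_I+r$. Since $W\le1$, the pattern contributes at most
$$\frac{(n)_{2h-h_I}}{(n)_h^2}\,\alpha^{-e_I}=(1+o(1))\,n^{c_I-r}d^{-e_I}.$$
Deleting one edge from each long path entirely contained in $I$ leaves a forest. So $I$ contains at least $c_I$ long paths, which gives $c_I\le c$ and $e_I\ge\ell c_I$. The contribution is thus at most $2n^{-r}K^c$.

The graph $F_{\mathbf j}$ has $O(\ell)$ nodes, bounded degrees, and a bounded number of nodes of degree other than two. It therefore has $\ell^{O(1)}$ connected subgraphs, each with $\ell^{O(1)}$ embeddings into $F_{\mathbf j}$. So there are $\ell^{O(r)}$ patterns with $r$ components. Summing over $r\ge1$ concludes. ∎

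### B.2 Proof of Theorem 2(b)

The upper bound follows from part (a) applied to $c-1$, and is trivial if $c=0$.

For the lower bound, let $F$ have cycle rank $c$ and different densities in $M$ and $M'$. Apply Lemma 7 with $\eta$ equal to half the difference. Take $\ell=2L-O(1)$, so that $N_v$ is a function of $B_L(v)$. Since $C^\ell=n^{o(1)}$, there is a $\mathbf j$ for which $Y=nN_v$ satisfies $|\mathbb E_MY-\mathbb E_{M'}Y|\ge n^{-o(1)}$.

By Lemma 8, $\mathbb EY^2\le n^{c(1-2\beta)+o(1)}$ in both models. The claim follows from the Cauchy–Schwarz inequality
$$|\mathbb E_MY-\mathbb E_{M'}Y|^2\le2\,\mathrm{TV}(\mu_M,\mu_{M'})\,(\mathbb E_MY^2+\mathbb E_{M'}Y^2).\qquad∎$$

### B.3 Proof of Theorem 3

**1 implies 2.** Let $M\equiv_{c(\beta)}M'$. If $c(\beta)=\infty$, the two graphs have the same law by inclusion–exclusion, and the claim follows. Otherwise $(c(\beta)+1)(1-2\beta)>1$, and Theorem 2(a) gives $\|\mathbb E_M\bar Z-\mathbb E_{M'}\bar Z\|_\infty=o(1/n)$. Since $\Lambda\le n$, we get $g(\mathbb E_M\bar Z)-g(\mathbb E_{M'}\bar Z)\to0$. By stability, these two terms converge to $\Theta(M)$ and $\Theta(M')$.

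**2 implies 1.** Fix $\eta>0$. The set of pairs with $|\Theta(M)-\Theta(M')|\ge\eta$ is compact, and densities are continuous. So there are $\eta'>0$ and finitely many motifs of cycle rank at most $c(\beta)$ such that every such pair differs by more than $2\eta'$ on one of them.

Apply Lemma 7 to these motifs with accuracy $\eta'$, and take $\ell=2L-O(1)$ so that all the $N_v$ are functions of $B_L(v)$. Each cycle rank $c$ involved satisfies $c(1-2\beta)<1$. So there is a $\gamma>0$ such that $K^c/n\le n^{-3\gamma}$ for large $n$.

For each of the finitely many $F_{\mathbf j}$, give node $v$ the feature $\min(1,n^\gamma N_v)$. Let $\Phi(M)$ be the vector with coordinates $n^\gamma t(F_{\mathbf j},M)$. Since $0\le y-\min(1,y)\le y^2$ for $y\ge0$, Lemma 8 gives
$$\sup_M\mathbb E_M\|n\bar Z-\Phi(M)\|_\infty\to0.\tag{7}$$

If $|\Theta(M)-\Theta(M')|\ge\eta$, then Lemma 7 gives $\|\Phi(M)-\Phi(M')\|_\infty\ge\eta'n^\gamma C^{-\ell}$, which tends to infinity. As $\Theta$ is bounded, for large $n$ all pairs in $\mathcal M$ satisfy
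$$|\Theta(M)-\Theta(M')|\le\eta+\|\Phi(M)-\Phi(M')\|_\infty.$$
Define
$$g(z)=\inf_{M'\in\mathcal M}\big(\Theta(M')+\|nz-\Phi(M')\|_\infty\big).$$
This function is $n$-Lipschitz and satisfies $|g(\Phi(M)/n)-\Theta(M)|\le\eta$. By (7), the network is stable and has error at most $\eta+o(1)$, uniformly on $\mathcal M$. We conclude by letting $\eta\to0$ slowly with $n$. ∎

### B.4 Proof of Proposition 4

Let $P$ be uniform on $[-1,1]$, and let $P'$ be its $c$-point Gauss quadrature. Their moments $m_k$ agree for $k\le2c-1$ and differ for $k=2c$. Expanding the kernel gives
$$t(F,M)=2^{-|E|}\sum_{E'\subset E}\ \prod_{u\in V}m_{\deg_{E'}(u)}.$$
Since $m_1=0$, only the sets $E'$ with no node of degree one contribute. A nontrivial component of such a set, of cycle rank $c'$, satisfies $\sum_u(\deg u-2)=2c'-2$. Its degrees are therefore at most $2c'$. This proves $M\equiv_{c-1}M'$.

For $c$ triangles sharing a vertex, the sum over $E'$ equals $\sum_{j=0}^c\binom cj m_{2j}m_2^{2j}$. Only the term $j=c$ depends on the choice of $P$ or $P'$, and it takes different values. So $M\not\equiv_cM'$.

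The two halves of App. B.3 now give the last assertion, since they use only $c(1-2\beta)>1$ and $c(1-2\beta)<1$ respectively. ∎

## C Approximation power: equivariant case

### C.1 Estimating the kernel from long paths

**Lemma 9.** *Assume $d\to\infty$, $\ell\to\infty$, $\ell=o(\log n)$ and $d^\ell\ge n^{1+\varepsilon}$, with $0<\varepsilon<1$. Fix two nodes $u,w$, and delete a fixed set of boundedly many other nodes. There is a statistic $\widehat W(u,w)\in[0,1]$, not depending on the model, such that*
$$\mathbb E|\widehat W(u,w)-W(x_u,x_w)|\to0$$
*in every model. It depends only on the numbers of paths from $u$ to $w$ with lengths between $\ell$ and $(1+o(1))\ell$.*

*Proof.* Let $U_j$ be the average of $\prod_{e\in\gamma}a_e$ over all self-avoiding paths $\gamma$ of length $j$ from $u$ to $w$ in the complete graph on the remaining nodes. Given $x_u,x_w$, its mean is the kernel of $T^j$ at $(x_u,x_w)$.

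Fix $\theta$. For a $(\theta,\ell)$-filter $q$ of the true model, let $U(q)=\sum_kq_kU_{\ell+k}$. Its conditional mean is $Q_0(x_u,x_w)$, in the notation of Lemma 13.

**Variance for one filter.** We claim that, uniformly over models and their filters,
$$\mathbb E\big(U(q)-Q_0(x_u,x_w)\big)^2\to0.\tag{8}$$
Expand $\mathbb EU(q)^2$ over pairs of paths. Since $\sum_k|q_k|=n^{o(1)}$, we may discard any part of $\mathbb E[U_{\ell+k}U_{\ell+k'}]$ of size at most $n^{-\varepsilon+o(1)}$.

Pairs of identical paths contribute $O(nd^{-\ell})$ and are discarded. Two distinct paths intersect in an initial segment, a final segment, and $r\ge0$ other segments, each of which may be a single node. If they have $s$ common edges, they have $s+r$ common interior nodes. Such a pattern contributes
$$\big(1+O(\ell^2/n)\big)\,d^{-s}n^{-r}$$
times the density of the union of the two paths, which is at most one. There are at most $(C\ell)^{3r+2}$ patterns for each $r$. We can therefore discard the patterns with $r\ge1$, those with $s\ge\ell-1$, and the corrections $O(\ell^2/n)$.

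In the remaining patterns, the paths share their first $i$ and last $i'$ edges, with $s=i+i'\le\ell-2$, and are otherwise disjoint. These patterns exist for all $k,k'$. Summing against $q_kq_{k'}$, the pattern $(i,i')$ gives
$$d^{-s}\iint(T^i1)(y)\,(T^{i'}1)(z)\,Q_s(y,z)^2\,dP(y)\,dP(z).$$
For $s=0$, this is $\mathbb EQ_0(x_u,x_w)^2$. By Lemma 13, the other terms sum to at most
$$C_\theta\sum_{s\ge1}(s+1)\Big(\frac4{d\theta^2}\Big)^s\to0.$$
This proves (8).

**All filters at once.** The filters of a model form a compact subset of $\mathbb R^{m+1}$. Choose among them a basis of their span with maximal volume. By Cramer's rule, every filter is a combination of this basis with coefficients in $[-1,1]$. The difference in (8) is linear in $q$. Together with Lemma 13, this gives
$$\sup_q|U(q)-W_\theta(x_u,x_w)|\to0$$
in probability, uniformly over models, where $q$ runs over the filters of the true model.

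**Removing the knowledge of the model.** Call a real number $y$ *consistent* if there is a model all of whose filters satisfy $|U(q)-y|\le\theta$. Any two models have a common filter, so two consistent numbers differ by at most $2\theta$. Moreover, $W_\theta(x_u,x_w)$ is consistent with probability tending to one.

Output a consistent number, clipped to $[0,1]$, or $0$ if there is none. The estimates above are uniform over models. We may therefore let $\theta\to0$ slowly, at a rate independent of the model and with $m=o(\ell)$. Since $W_\theta\to W$ in $L^2$, the lemma follows. ∎

### C.2 Estimating rooted densities

Let $k\ge0$. Consider a loopless multigraph with a root and $k$ other labelled vertices, called anchors. We call it *admissible* if no edge joins two anchors and deleting the anchors leaves a connected graph. Its density $t_{x,y}(F,M)$ is defined by fixing the root at $x$ and the anchors at $y\in\mathcal X^k$. In $G$, the anchors are the nodes $1,\dots,k$, and we write $\mathbf x=(x_1,\dots,x_k)$.

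The case $k=0$ of the next lemma proves Proposition 6.

**Lemma 10.** *Let $F$ be admissible, $d\to\infty$ and $L\to\infty$. Assume $L\ge(\frac12+\varepsilon)D$ if $k=0$, and $L\ge(1+2\varepsilon)D$ if $k\ge1$. There are GNNs of depth $L$, not depending on the model, such that $\mathbb E|Z_v-t_{x_v,\mathbf x}(F,M)|\to0$, uniformly in $v>k$. They are equivariant if $k=0$. If in addition $F$ is a tree, bounded depth suffices.*

*Proof.* We may assume $\varepsilon<1$. Let $\ell$ be the larger of $\lceil(1+\varepsilon)D\rceil$ and $\lfloor\min(L,\log n)^{1/2}\rfloor$. It satisfies the assumptions of Lemma 9.

Choose a spanning tree $\tau$ of $F$ with its anchors deleted. Let $Z_v$ be the average of
$$\prod_{ij\in\tau}a_{\iota(i)\iota(j)}\prod_{ij\in E(F)\setminus\tau}\widehat W(\iota(i),\iota(j))$$
over the injections $\iota$ that send the root to $v$ and the anchors to $1,\dots,k$. Each $\widehat W$ is computed after deleting the other nodes of the image of $\iota$.

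In a nonzero term, the image of $\tau$ is at bounded distance from $v$. A path used by $\widehat W$ between two nodes of this image is visible at depth $(1+o(1))\ell/2$. A path to an anchor is visible at depth $(1+o(1))\ell$. So $Z_v$ is a function of $B_L(v)$. When $k=0$ and $F=\tau$, no path is used.

Given all latent variables, the edges of $\iota(\tau)$ are independent of the statistics $\widehat W$ in the same term, and their product has mean at most one. By Lemma 9, replacing every $\widehat W$ by the true value of $W$ changes $Z_v$ by $o(1)$ in $L^1$.

Given $x_v$ and $\mathbf x$, the resulting average has mean $t_{x_v,\mathbf x}(F,M)$. Two of its terms are conditionally independent if their trees share only the root. If the trees share $j\ge1$ other nodes, they share at most $j$ edges. Such pairs contribute $O(n^{-j}\alpha^{-j})$ to the variance, which is therefore $O(1/d)$. ∎

### C.3 Application of Stone–Weierstrass

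**Lemma 11.** *Let the model be as in Sec. 5.1, and connected if $k\ge1$. The span $\mathcal A$ of the admissible densities is dense among the functions in $L^2(P^{k+1})$ that are invariant under the diagonal action of $\Gamma$.*

*Proof.* Let $\mathcal B$ be the span of the densities of all loopless multigraphs with $k+1$ pairwise non-adjacent labelled vertices. Gluing graphs along their labelled vertices shows that $\mathcal A$ and $\mathcal B$ are unital algebras of continuous invariant functions.

We first check that $\mathcal B$ separates orbits. This is due to Lovász and Szegedy [17], and has a short proof in our setting. Suppose that $\mathcal B$ does not separate the tuples $(y_i)$ and $(y_i')$. For an i.i.d. sequence $(z_j)$ with law $P$, these densities are the joint moments of the bounded array
$$\big(W(y_i,z_j),\ W(z_j,z_l)\big)_{i,\ j\ne l}.$$
We can therefore couple two such sequences $(z_j)$ and $(z_j')$ so that the arrays for $(y,z)$ and $(y',z')$ coincide. By the law of large numbers, almost surely $\varrho(z_j,z_l)=\varrho(z_j',z_l')$ and $\varrho(y_i,z_j)=\varrho(y_i',z_j')$, and both sequences are dense and equidistributed. Hence $z_j\mapsto z_j'$ extends to a bijective isometry that preserves $W$ and $P$ and sends $y$ to $y'$.

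By Stone–Weierstrass on the compact orbit space, $\mathcal B$ is dense among the invariant functions. The $L^2$ closure $\bar{\mathcal A}$ consists of the square-integrable functions measurable with respect to $\mathcal A$, so it is stable under products of bounded elements. It remains to show that $\mathcal B\subset\bar{\mathcal A}$.

A density in $\mathcal B$ factorizes over the components left after deleting the anchors. The component of the root gives an element of $\mathcal A$. Any other component gives a function $y\mapsto\int g(z,y)\,dP(z)$ with $g\in\mathcal A$. If $k=0$, this is a constant and we are done.

Otherwise, let $\delta=T1$ and $\mathcal Kg=(g+Tg)/(1+\delta)$, acting on the root variable. The algebra $\mathcal A$ is stable under $T$, and $1/(1+\delta)$ is a uniform limit of polynomials in $\delta$. So $\mathcal K$ preserves the uniform closure of $\mathcal A$.

The operator $\mathcal K$ is a self-adjoint contraction on $L^2((1+\delta)P)$. Its fixed vectors satisfy $\iint W(x,z)(g(x)-g(z))^2\,dP\,dP=0$, so they are constant by connectedness. By the mean ergodic theorem for each $y$, and dominated convergence, the Cesàro means of $\mathcal K^j(g/(1+\delta))$ converge in $L^2(P^{k+1})$ to
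$$\frac{\int g(z,y)\,dP(z)}{\int(1+\delta)\,dP}.$$
This function therefore belongs to $\bar{\mathcal A}$. ∎

### C.4 Proof of Theorem 5

Clipping the outputs to $[-\|f\|_\infty,\|f\|_\infty]$ does not increase either risk, so we always do it. By Lemma 10, at the depths stated there, GNNs can approximate in mean square any function bounded by $\|f\|_\infty$ in the closed span of the corresponding densities. It suffices to take a finite linear combination of the estimators and clip it.

**Upper bounds in 1 and 2.** The projections of $f$ on $\mathcal F_{\rm tree}$ and $\mathcal F_\Gamma$ are conditional expectations, so they are bounded by $\|f\|_\infty$. The first is approximated using trees. The second is approximated using Lemma 11 with $k=0$.

**Lower bounds in 1 and 2.** Let $g_v(x)=\mathbb E[Z_v|x_v=x]$. By Jensen's inequality,
$$\mathbb E(Z_v-f(x_v))^2\ge\|g_v-f\|_{L^2(P)}^2.$$
Applying $\varphi\in\Gamma$ to all latent variables preserves their joint law with $G$. Hence $g_v\in\mathcal F_\Gamma$, even if $Z_v$ depends on the entire graph. This proves item 2.

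If $\beta<1/2$, apply Theorem 2(a) with $c=0$. It shows that $|g_v(x)-g_v(x')|=o(1)$, uniformly over networks and over points $x,x'$ with the same tree densities. So $g_v$ is within $o(1)$ of its conditional expectation given these densities, which lies in $\mathcal F_{\rm tree}$. This proves item 1.

**Item 3.** Let $Y_\varphi=\frac1n\sum_v(Z_v-f(\varphi x_v))^2$. By the same invariance, $\mathbb EY_\varphi=\mathbb EY_{\rm id}$. By Theorem 1, $\operatorname{Var}Y_\varphi\to0$ uniformly over networks. The set $\{f\circ\varphi:\varphi\in\Gamma\}$ is compact for the supremum norm. Approximating it by a finite net gives $\mathbb E\min_\varphi Y_\varphi=\mathbb EY_{\rm id}-o(1)$, again uniformly over networks.

**Item 4.** We use the anchors to select a symmetry. Fix $\eta>0$. Choose $k$ so that $\mathbf x$ is $\eta$-dense in $(\mathcal X,\varrho)$ with probability at least $1-\eta$. Cover $\mathcal X^k$ by finitely many open balls $O_1,O_2,\dots$ of radius $\eta$ for the maximum metric. Let $i(y)$ be the first index such that the orbit of $y$ meets $O_{i(y)}$, and define
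$$h(x,y)=\sup\{f(\varphi x):\ \varphi\in\Gamma,\ \varphi y\in O_{i(y)}\}.$$
This function is invariant under the diagonal action and bounded by $\|f\|_\infty$. It is Borel, since it is lower semicontinuous on each of the Borel sets where $i(y)$ is constant.

Suppose that $y$ is $\eta$-dense. Two elements $\varphi,\varphi'$ allowed in the supremum differ by at most $2\eta$ at each $y_j$. As they are isometries, they differ by at most $4\eta$ everywhere. Hence any one of them satisfies
$$\|h(\cdot,y)-f\circ\varphi\|_\infty\le\omega_f(4\eta),$$
where $\omega_f$ is the modulus of continuity of $f$.

Since $\beta>1$, Lemmas 10 and 11 give GNNs with $\mathbb E(Z_v-h(x_v,\mathbf x))^2\le\eta+o(1)$ for all $v>k$. Therefore
$$\limsup_nR_n^\Gamma(f)\le2\eta+2\omega_f(4\eta)^2+4\eta\|f\|_\infty^2.$$
Letting $\eta\to0$ concludes the proof. ∎

## D Additional material

**Lemma 12 (Growth of balls).** *Let $G_0$ be an Erdős–Rényi graph with edge probability $d/n$, where $d\ge2$. With probability at least $1-2n^2e^{-(\log n)^2/8}$, for all $h\ge0$, every ball of radius $h$ has at most $d^h\log^2n$ nodes. The same holds for $G$, conditionally on any latent variables.*

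*Proof.* The size of a sphere of radius $j$ is dominated by the size $X_j$ of generation $j$ in a branching process with $\mathrm{Bin}(n,d/n)$ offspring. We have
$$\mathbb E[e^{tX_i}|X_{i-1}]\le e^{d(e^t-1)X_{i-1}}.$$
Set $t_j=d^{-j}/4$ and $t_{i-1}=d(e^{t_i}-1)$. Using $e^t-1\le te^t$, a downward induction gives
$$d^it_i\le\frac14\exp\Big(\frac12\sum_{k\ge1}d^{-k}\Big)\le\frac12.$$
Thus $\mathbb E\exp(X_j/(4d^j))\le e^{1/2}$. By Markov's inequality and a union bound, with the stated probability all spheres of radius $j<n$ have at most $\frac12d^j\log^2n$ nodes. Summing over $j\le h$ gives the claim. Finally, $G\subset G_0$ in the coupling of App. A.1. ∎

We now construct the filters. Fix $\theta\in(0,1/2)$ and $m=\lceil8/\theta^2\rceil$. Let $\chi:[-1,1]\to[0,1]$ be smooth, equal to $0$ for $|t|\le\theta$ and to $1$ for $|t|\ge2\theta$. Let $W_\theta$ be the kernel of $T\chi(T)$.

The eigenvalues of $T$ satisfy $\sum\lambda^2\le1$. For a bounded operator $R$, the kernel of $TRT$ is $\langle W(x,\cdot),RW(y,\cdot)\rangle$, which is bounded by $\|R\|$. Hence
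$$\|W_\theta\|_\infty\le1/\theta,\qquad\|T-T\chi(T)\|\le2\theta,\qquad W_\theta\to W\text{ in }L^2\text{ as }\theta\to0.\tag{9}$$

A *$(\theta,\ell)$-filter* of a model is a polynomial $q(t)=\sum_{k=0}^mq_kt^k$ such that $|q_k|\le(3/(2\theta))^\ell$ for all $k$, and
$$\lambda^\ell q(\lambda)=\lambda\chi(\lambda)\qquad\text{for every eigenvalue with }|\lambda|>\theta/2.$$
We denote by $Q_s$ the kernel of $T^{\ell-s}q(T)$.

**Lemma 13 (Filters).** *For $\ell\ge\ell_0(\theta)$, any two models have a common $(\theta,\ell)$-filter. Every filter of a model satisfies*
$$\|Q_0-W_\theta\|_\infty\le C_\theta(3/4)^\ell,\qquad\|Q_s\|_{L^2(P\otimes P)}\le C_\theta(2/\theta)^s\quad(0\le s<\ell).$$

*Proof.* The two models together have at most $m$ eigenvalues of modulus larger than $\theta/2$. Let $q$ interpolate the smooth function $\chi(t)t^{1-\ell}$ at their distinct values. The derivatives of this function up to order $m$ are $O_\theta(\ell^m\theta^{-\ell})$. The same bound holds for its divided differences, however close the interpolation points are. By Newton's formula, it also holds for the coefficients of $q$. So $q$ is a common filter for large $\ell$.

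Now let $q$ be any filter. Only the eigenvalues with $|\lambda|\le\theta/2$ contribute to $Q_0-W_\theta$. This difference is therefore the kernel of $TRT$, with
$$\|R\|\le(m+1)(\theta/2)^{\ell-2}\big(3/(2\theta)\big)^\ell.$$
This gives the first bound. For the second, $|\lambda^{\ell-s}q(\lambda)|$ is at most $|\lambda|\theta^{-s}$ for the eigenvalues with $|\lambda|>\theta/2$, and at most $(m+1)|\lambda|(2/\theta)^{s+1}$ for the others. We conclude by summing the squares. ∎
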